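# The Number of Statewise Conditions Needed for nth-Order Bias Optimality in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias optimality equations give a necessary condition and a different sufficient condition for a policy to be $n$th-bias optimal. We study how many conditions that are checked state by state are needed to close this gap. Equivalently, we ask how many Cartesian products of action sets are needed to form the set of stationary deterministic $n$th-bias optimal policies. We consider the worst case over Markov decision processes (MDPs) with $M$ states and finitely many actions, where $0\le n<M$.

For multi-chain MDPs the number is exactly $\lfloor(e-1)M!\rfloor$ when $n=0$. In general it is $M!/n!$ within a factor $2^{O(1+\min\{n,M-n\})}$. For uni-chain MDPs it is the number of faces of a cyclic polytope with $M$ vertices and dimension $M-n-1$, exactly when $M\le2n+1$ and within a factor of two otherwise. We also give upper and lower bounds on the size of linear descriptions of the optimal policies, regarded as 0-1 vectors.

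**Key Words:** Bias optimality, cyclic polytopes, extended formulations, Markov decision processes, $n$th-bias optimality, optimality equations.

## 1 Introduction

This paper shows how far the optimality conditions for high-order biases can be improved. Cao and Zhang [4] proved that the set $D_n$ of $n$th-bias optimal policies satisfies
$$F_{n+2}\subseteq D_n\subseteq F_{n+1},$$
where $F_{n+1}$ and $F_{n+2}$ are products of action sets defined by the optimality equations. They remarked that, in contrast with the ergodic case, no system of equations is at once necessary and sufficient for multi-chain models.

Once its auxiliary vectors are fixed, any system of equations or inequalities that is checked state by state defines a product of action sets. We therefore measure the difficulty by the least number of product sets whose union is $D_n$.

Earlier work identifies cases in which one product set is enough. Ortner [14] proved that gain optimal policies can be combined state by state when all policies are irreducible, and gave a two-state counterexample without this assumption. Veinott [16, 17] showed that the optimality hierarchy stops shrinking by order $M$, which makes $D_n$ a product set for $n\ge M$. The classical exact tests for optimality refer to the recurrent states of the policy under test [6, 15]. Recent work bounds the discount thresholds of the hierarchy and the order at which it stops [1, 9], and studies the learning of high-order optimal policies [3]. We know of no earlier quantitative results on the number of product sets.

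We make three contributions. First, for multi-chain MDPs we determine the worst case exactly for gain optimality, and within a factor $2^{O(1+\min\{n,M-n\})}$ at every order $n<M$. The bounds are tight up to constants when either $n$ or $M-n$ is fixed.

Second, we show that the uni-chain case is governed by the upper bound theorem for convex polytopes [12]. The same argument sharply bounds the number of different recurrent classes of $n$th-bias optimal policies at orders where the hierarchy has not yet stopped. The worst-case numbers of product sets are as follows.

| Class of MDPs | $n$ fixed | $c=M-n\ge1$ fixed |
|---|---|---|
| Ergodic (known) | $1$ | $1$ |
| Uni-chain | $\Theta(2^M)$ | $\Theta(M^{\lfloor(c-1)/2\rfloor})$ |
| Multi-chain | $\Theta(M!)$ | $\Theta(M^c)$ |

Third, we allow arbitrary linear inequalities, with auxiliary variables, in the 0-1 vector of a policy. These avoid the factorial growth. However, for each fixed $n$, as many as $2^{\Omega(M/\log M)}$ inequalities can be needed for a uni-chain MDP with two actions per state.

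Section 2 sets up the problem, and Section 3 proves the upper bounds. Section 4 constructs MDPs with prescribed optimal policies, and Section 5 uses them for the lower bounds. Section 6 treats linear descriptions. Sections 7 and 8 contain discussions and conclusions.

## 2 Nth-Bias Optimality and Statewise Conditions

We follow the notation of [4]. The state space is $S=\{1,\ldots,M\}$. State $i$ has a finite action set $A_i$, transition probabilities $p_a(i,j)$ and rewards $r(i,a)$. We write $p_av(i)=\sum_jp_a(i,j)v(j)$, and we call $\{j:p_a(i,j)>0\}$ the *support* of action $a$ at $i$.

Let $D=\otimes_iA_i$ be the set of stationary deterministic policies. A policy $d$ has transition matrix $P_d$, reward vector $r_d$ and Cesàro limit $P_d^*$. A nonempty set of states is *closed* under $d$ if it contains the support of $d(i)$ for each of its states $i$. An MDP is *ergodic* if every policy is irreducible, and *uni-chain* if every policy has one recurrent class. The term *multi-chain* imposes no restriction.

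With $Z_d=(I-P_d+P_d^*)^{-1}$, the gain and the biases are
$$g_0^d=P_d^*r_d,\qquad g_1^d=Z_d(r_d-g_0^d),\qquad g_{l+1}^d=-Z_dg_l^d\quad(l\ge1).$$
Put $r^0=r$ and $r^l=0$ for $l\ge1$. Then
$$r_d^l+P_dg_{l+1}^d=g_l^d+g_{l+1}^d,\qquad P_d^*g_{l+1}^d=0,\qquad l\ge0.\tag{1}$$

Let $D_{-1}=D$, let $g_n^*$ be the componentwise maximum of $g_n^d$ over $D_{n-1}$, and let $D_n=\{d\in D_{n-1}:g_n^d=g_n^*\}$. The policies in $D_\infty=\bigcap_nD_n$ are the Blackwell optimal ones. Define
$$\delta_n(i,a)=g_n^*(i)+g_{n+1}^*(i)-r^n(i,a)-p_ag_{n+1}^*(i),$$
$$F_1(i)=\{a\in A_i:p_ag_0^*(i)=g_0^*(i)\},\qquad F_{n+2}(i)=\{a\in F_{n+1}(i):\delta_n(i,a)=0\},$$
and $F_l=\otimes_iF_l(i)$. It is proved in [4] that, for all $n\ge0$,
$$D_n\ne\emptyset,\qquad F_{n+2}\subseteq D_n\subseteq F_{n+1},\tag{2}$$
$$\delta_n(i,a)\ge0\quad\text{for all }a\in F_{n+1}(i).\tag{3}$$

The next two lemmas are forms of known facts (cf. [4, 6, 15]).

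**Lemma 1** *Let $d$ be a policy. Suppose that the vectors $g_0,\ldots,g_{n+1}$ and $s$ satisfy $P_dg_0=g_0$ and*
$$r_d^l+P_dg_{l+1}=g_l+g_{l+1}\quad(0\le l<n),\qquad r_d^n+P_dg_{n+1}=g_n+g_{n+1}-s.$$
*Then $g_l^d=g_l$ for $l<n$, and $g_n^d=g_n-P_d^*s$.*

*Proof.* Multiplying the last equation by $P_d^*$ gives $P_d^*g_n=P_d^*r_d^n+P_d^*s$. For $n=0$ this is the assertion, since $P_d^*g_0=g_0$.

For $n\ge1$, the case $n-1$ with $s=0$ gives $g_l^d=g_l$ for $l<n$. Comparing the equation for $l=n-1$ with (1), we see that $g_n-g_n^d$ is fixed by $P_d$. Hence $g_n-g_n^d=P_d^*(g_n-g_n^d)=P_d^*s$. □

**Lemma 2** *A policy $d$ belongs to $D_n$ if and only if $d\in F_{n+1}$ and $d(i)\in F_{n+2}(i)$ at every state $i$ that is recurrent under $d$.*

*Proof.* By (2) we may assume $d\in F_{n+1}$. Apply Lemma 1 with $g_l=g_l^*$ and $s(i)=\delta_n(i,d(i))$. Then $d\in D_n$ if and only if $P_d^*s=0$. By (3), this means that $s$ vanishes on the recurrent states. □

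A *product set* is a set of policies of the form $\otimes_iB(i)$ with $B(i)\subseteq A_i$. Let $\kappa(D_n)$ be the least number of product sets whose union is $D_n$. Let $\kappa(M,n)$ be its maximum over all MDPs with $M$ states, and $\kappa_u(M,n)$ its maximum over the uni-chain ones. For an ergodic MDP, Lemma 2 gives $\kappa(D_n)=1$.

Consider any characterization of the form
$$d\in D_n\iff\text{there is }u\in\mathcal U\text{ such that }\psi_i(u,d(i))\text{ holds for all }i,\tag{4}$$
where the set $\mathcal U$ and the conditions $\psi_i$ may depend on the MDP in any way. Each $u$ defines a product set, so $|\mathcal U|\ge\kappa(D_n)$. This minimum is already attained by relaxing one optimality equation to an inequality. For $u\in\mathbb R^M$, put
$$G_n(u)=\{d\in F_{n+1}:r_d^n+P_du\ge g_n^*+u\}.$$

**Lemma 3** *Each $G_n(u)$ is a product subset of $D_n$, and each product subset of $D_n$ lies in some $G_n(u)$. Thus $\kappa(D_n)$ is the least number of vectors $u$ for which the sets $G_n(u)$ cover $D_n$.*

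*Proof.* The set $G_n(u)$ is defined state by state. If $d\in G_n(u)$, then Lemma 1 applies to $g_0^*,\ldots,g_n^*,u$ with $s\le0$. Thus $d\in D_{n-1}$ and $g_n^d\ge g_n^*$, so $d\in D_n$.

Now let $\otimes_iB(i)\subseteq D_n$ be nonempty. Consider the MDP with action sets $B(i)$ and rewards $\delta_n(i,a)$. By Lemma 2, all its policies have gain zero. By (3) at order zero, its optimal bias $v$ satisfies $\delta_n(i,a)+p_av(i)\le v(i)$ for all $a\in B(i)$. Hence $\otimes_iB(i)\subseteq G_n(g_{n+1}^*-v)$. □

## 3 Upper Bounds

The upper bounds rest on the fact that each further order places one more linear constraint on the stationary distributions. The linear dependence argument in the next lemma goes back to Miller and Veinott [13, 16].

**Lemma 4** *If $D_n=D_{n+1}$, then $D_n$ is a product set. If $D_n\ne D_\infty$, then $g_1^*,\ldots,g_n^*$ are linearly independent and $n<M$.*

*Proof.* The first assertion follows from $D_{n+1}\subseteq F_{n+2}\subseteq D_n$. For the second, choose $h\in D_\infty$, which exists because $D$ is finite. Then $g_l^*=g_l^h$ for all $l$.

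Suppose that $g_1^*,\ldots,g_n^*$ are dependent. Then, for some $j\le n$, the span of $g_1^*,\ldots,g_{j-1}^*$ contains $g_j^*$. This span is invariant under $Z_h$, so it contains every $g_l^*$ with $l\ge1$. Applying $-Z_h$ gives
$$g_{l+1}^*\in\operatorname{span}\{g_2^*,\ldots,g_n^*\},\qquad l\ge1.$$
By (1), $\delta_l(i,a)=(p_{h(i)}-p_a)g_{l+1}^*(i)$ for $l\ge1$. If $a\in F_{n+1}(i)$, this vanishes for $1\le l<n$, and hence for all $l\ge1$. Therefore $F_l=F_{n+1}$ for all $l>n$, and (2) gives $D_n=D_\infty$.

Finally, $g_1^*,\ldots,g_n^*$ lie in the kernel of $P_h^*$, whose dimension is less than $M$. □

In particular, $\kappa(M,n)=1$ for $n\ge M$.

**Theorem 1** *For $0\le n<M$,*
$$\kappa(M,n)\le\sum_{j=\max\{n,1\}}^M\frac{M!}{j!}<(e-1)\frac{M!}{n!}.$$

*Proof.* By Lemma 4 we may assume that $g_1^*,\ldots,g_n^*$ are independent. Consider the cone of row vectors
$$L=\{\mu\ge0:\mu g_l^*=0\text{ for }1\le l<n\}.$$
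Its dimension is at most $M+1-\max\{n,1\}$. Since $F_{n+1}\subseteq D_{n-1}$, (1) shows that $L$ contains every stationary distribution of every policy in $F_{n+1}$.

For $V\subseteq S$, let $L(V)$ be the cone of members of $L$ supported in $V$, and let $V^\circ$ be the union of their supports. Put $V_0=S^\circ$. Call a sequence $\sigma=(i_1,\ldots,i_T)$, $T\ge0$, *admissible* if
$$i_t\in V_{t-1},\qquad V_t:=(V_{t-1}\setminus\{i_t\})^\circ\ne\emptyset,\qquad1\le t\le T.$$
Coordinate $i_t$ vanishes on $L(V_t)$ but not on $L(V_{t-1})$, so each step lowers the dimension. Hence $T\le M-\max\{n,1\}$. The states in $\sigma$ are distinct, so the number of admissible sequences is at most the sum in the theorem.

Given an admissible $\sigma$, put $R=V_T$. Let $B_\sigma$ be the product set of policies $d\in F_{n+1}$ such that

(i) for $i\in R$, the action $d(i)$ belongs to $F_{n+2}(i)$ and has its support in $R$, and

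(ii) for $1\le t\le T$, the support of $d(i_t)$ is not contained in $V_{t-1}\setminus R$.

We first show that $B_\sigma\subseteq D_n$. Let $C$ be a recurrent class of $d\in B_\sigma$, and suppose that $C\cap R=\emptyset$. Since $C$ is the support of a member of $L$, we have $C\subseteq V_0$. If $C\subseteq V_{t-1}$, then (ii) and the closedness of $C$ give $i_t\notin C$, and so $C\subseteq V_t$. By induction $C\subseteq R$, a contradiction. Thus $C$ meets the closed set $R$ and is contained in it. By (i) and Lemma 2, $d\in D_n$.

Conversely, let $d\in D_n$, and let $R$ be the set of its recurrent states. This set is the support of a member of $L$, so $R\subseteq V_0$. As long as $V_{t-1}\ne R$, the set $V_{t-1}\setminus R$ consists of transient states and is not closed. Choose in it a state $i_t$ that satisfies (ii). Then $R\subseteq V_t$ still holds. The process ends with $V_T=R$, and (i) follows from Lemma 2. Hence $d\in B_\sigma$. □

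For the uni-chain case we need the upper bound theorem. For $0\le k<M$, let $\mathcal G(M,k)$ be the family of sets $\{i\in S:\varphi(i)>0\}$, where $\varphi$ ranges over the nonzero polynomials of degree at most $k$ that are nonnegative on $S$. These sets correspond to the proper faces, including the empty face, of the cyclic polytope $\operatorname{conv}\{(i,i^2,\ldots,i^k):i\in S\}$. With $k=M-n-1$, their number is
$$\Phi(M,n):=|\mathcal G(M,k)|=\sum_{j=0}^k2^j\binom{n+\min\{j,k-j\}}{n};\tag{5}$$
see [19, Lecture 8].

McMullen's theorem [12], in polar form, says that a $k$-dimensional polytope with at most $M$ facets has at most $|\mathcal G(M,k)|$ nonempty faces, itself included. Since $\mathcal G(M,k)$ increases with $k$, the same bound holds for polytopes of smaller dimension. Note that $\Phi=\Theta(M^{\lfloor k/2\rfloor})$ for fixed $k$, and that $2^k\le\Phi<2^M$ always.

**Theorem 2** *Let $0\le n<M$.*

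*(a) In any MDP with $D_n\ne D_\infty$, the stationary distributions of the policies in $D_n$ have at most $\Phi(M,n)$ different supports. In particular, at most $\Phi(M,n)$ sets occur as recurrent classes of these policies.*

*(b) $\kappa_u(M,n)\le\Phi(M,n)$.*

*Proof.* (a) By (1), these distributions lie in the polytope
$$K=\Big\{\mu\ge0:\sum_i\mu(i)=1,\ \mu g_l^*=0\text{ for }1\le l\le n\Big\}.\tag{6}$$
The $n$ homogeneous equations are independent by Lemma 4. The normalization is independent of them because $K\ne\emptyset$. Thus $K$ has dimension at most $M-n-1$, and it has at most $M$ facets. Points with different supports lie in the relative interiors of different faces, so McMullen's theorem gives the result.

(b) By Lemma 4 we may assume $D_n\ne D_\infty$. For each recurrent class $R$ of a policy in $D_n$, let $B_R$ consist of the policies in $F_{n+1}$ that satisfy condition (i) above. Under such a policy $R$ is closed, so it contains the only recurrent class. By Lemma 2, the union of the product sets $B_R$ is $D_n$. Now apply (a). □

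## 4 MDPs with Prescribed Optimal Policies

For the lower bounds we need many policies that tie at all orders below $n$ and are separated at order $n$ in a prescribed way. The following lemma reduces this task to a condition on the transition probabilities.

**Lemma 5** *Let transition probabilities and numbers $s(i,a)\ge0$ be given, with $\min_as(i,a)=0$ for each $i$. Suppose that there are vectors $f_1,\ldots,f_n$ and distinct numbers $\beta_1,\ldots,\beta_n$ such that*
$$p_af_l(i)=\beta_lf_l(i)-s(i,a)\quad\text{for all }l,\ i\text{ and }a.\tag{7}$$
*Then there are rewards for which $D_n$ is the set of policies $d$ with $s(i,d(i))=0$ at all recurrent states.*

*Proof.* For $n=0$, take $r=-s$. For $n\ge1$, put $\tau_l=\beta_l-1$ and solve the Vandermonde system
$$\sum_lw_l=1,\qquad\sum_lw_l\tau_l^j=0\quad(1\le j<n).$$
Define
$$g_0=0,\qquad g_j=\sum_lw_l\tau_l^{\,n+1-j}f_l\quad(1\le j\le n+1),\qquad r(i,a)=g_1(i)-p_ag_1(i).$$
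For $1\le j\le n$, (7) gives
$$p_ag_{j+1}(i)-g_{j+1}(i)=g_j(i)-s(i,a)\sum_lw_l\tau_l^{\,n-j}.$$
The last sum is $0$ for $j<n$ and $1$ for $j=n$. Thus Lemma 1 applies to every policy $d$, with $s_d(i)=s(i,d(i))$. All policies have the same biases below order $n$, and $g_n^d=g_n-P_d^*s_d$. Since $s_d\ge0$ and some policy has $s_d=0$, the assertion follows. □

Call an action *free* if $s(i,a)=0$ and *penalized* otherwise.

We solve (7) geometrically. Attach a vector $x_i\in\mathbb R^n$ to each state. A nonempty set $C\subseteq S$ *surrounds* a coordinate subspace $E$ if the vectors $x_j$, $j\in C$, span $E$ and have a linear dependence with all coefficients positive. We allow $E=\{0\}$.

In this case the map $p\mapsto(\sum_jp_j,\sum_jp_jx_j)$ sends $\mathbb R^C$ onto $\mathbb R\times E$, and it sends a positive vector to $(1,0)$. Hence:

(∗) *Every sufficiently short vector of $E$ is the mean of the $x_j$ under a probability distribution with support exactly $C$.*

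By (∗), $C$ still surrounds $E$ after we add states whose vectors lie in $E$. Also, if $C$ and $C'$ surround $E$ and $E'$, then $C\cup C'$ surrounds $E+E'$.

**Lemma 6** *Give each state $i$ a finite list of actions with prescribed supports. Label each action free or penalized, with at least one free action at each state. Suppose that*

*(a) the support of each free action at $i$ surrounds a coordinate subspace containing $x_i$, and*

*(b) the support of each penalized action surrounds $\mathbb R^n$.*

*Then there is an MDP with these supports in which $D_n$ is the set of policies that use free actions at all their recurrent states.*

*Proof.* Put $f_l(i)=x_i(l)$ and $\beta_l=l\varepsilon$. Let $s=0$ for free actions and $s=\varepsilon$ for penalized ones. Equation (7) asks that the mean of $x_j$ under action $a$ at $i$ be
$$\big(l\varepsilon x_i(l)-s(i,a)\big)_{l=1}^n.$$
This vector has length $O(\varepsilon)$ and lies in the subspace surrounded by the support. For small $\varepsilon>0$, (∗) provides the transition probabilities, and Lemma 5 provides the rewards. □

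## 5 Lower Bounds

We use the fooling-set method of communication complexity [11]. Two optimal policies cannot lie in one product subset of $D_n$ if some statewise combination of them is not optimal.

Let $\mathcal R$ and $\mathcal C$ be families of nonempty subsets of $S$, with $S\in\mathcal C$. A *record* is a tuple $(R;i_1,\ldots,i_T)$, $T\ge0$, consisting of a set $R\in\mathcal R$ and distinct states outside $R$, such that the sets
$$U_t=S\setminus(R\cup\{i_1,\ldots,i_t\})$$
satisfy $U_0,\ldots,U_{T-1}\in\mathcal C$ and $U_T\notin\mathcal C$.

**Lemma 7** *Consider an MDP given by Lemma 6. Suppose that for each $R\in\mathcal R$, every state of $R$ has a free action with support $R$. Suppose also that for each $C\in\mathcal C$, every state has a penalized action with support $C$. Then $\kappa(D_n)$ is at least the number of records.*

*Proof.* Put $U_{-1}=S$. To a record we assign a policy that uses

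- a free action with support $R$ at the states of $R$;
- a penalized action with support $U_{t-2}$ at $i_t$;
- a penalized action with support $U_{T-1}$ at the states of $U_T$.

State $i_1$ can move to $R$, and $i_t$ can move to $i_{t-1}$ for $t\ge2$. The states of $U_T$ can move to $i_T$, or to $R$ if $T=0$. Hence $R$ is the only recurrent class, and the policy is in $D_n$.

Let $d$ and $d'$ come from different records. First suppose that $R\ne R'$, say $R\not\subseteq R'$. Use $d'$ on $R\setminus R'$ and $d$ elsewhere. Free actions are then used only on $R\cap R'$, and each of them can lead to $R\setminus R'$. Every recurrent class thus contains a penalized action, and the combination is not in $D_n$.

Next suppose that $R=R'$. By the definition of a record, neither sequence is a proper prefix of the other. Let $t$ be the first index with $i_t\ne i_t'$. Under $d$, every state of $U_{t-1}$ other than $i_t$ uses an action with support in $U_{t-1}$. The same holds under $d'$ with $i_t'$ as the exception. Use $d'$ at $i_t$ and $d$ elsewhere. Then $U_{t-1}$ is closed and all actions on it are penalized, so this combination is not in $D_n$ either. □

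**Theorem 3** *Let $0\le n<M$.*

*(a) $\frac12\Phi(M,n)\le\kappa_u(M,n)\le\Phi(M,n)$. If $M\le2n+1$, then $\kappa_u(M,n)=\Phi(M,n)$.*

*(b) If $n\le M-2$, there is an MDP with $D_n\ne D_{n+1}$ in which exactly $\Phi(M,n)$ sets occur as recurrent classes of policies in $D_n$.*

*Proof.* Put $k=M-n-1$ and $\mathcal G=\mathcal G(M,k)$. We use the Gale transform of the cyclic polytope (cf. [19]):
$$x_i=(-1)^i\binom{M-1}{i-1}(1,i,\ldots,i^{n-1}).\tag{8}$$
Let $R\in\mathcal G$ be defined by $\varphi$. The $(M-1)$th finite difference of a polynomial of degree at most $M-2$ is zero, so $\sum_i\varphi(i)x_i=0$. Moreover, $|R|\ge M-k=n+1$, and any $n$ of the vectors (8) are independent. Hence $R$ surrounds $\mathbb R^n$. In particular, so does $S$.

For a nonempty family $\mathcal R\subseteq\mathcal G$, give every state a free action with support $R$ for each $R\in\mathcal R$, and one penalized action with support $S$. Lemma 6 applies. With $\mathcal C=\{S\}$ there is one record for each $R$, so $\kappa(D_n)\ge|\mathcal R|$. Every closed set contains a member of $\mathcal R$. Thus the MDP is uni-chain whenever the members of $\mathcal R$ intersect pairwise.

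(a) The upper bound is Theorem 2(b). If $M\le2n+1$, any two members of $\mathcal G$ intersect, and we take $\mathcal R=\mathcal G$.

In general, take the members of $\mathcal G$ that contain state $1$. To count them, let $R\in\mathcal G$ be defined by $\varphi$, with $1\notin R$. Since $|S\setminus R|\le k$, there is a polynomial of degree less than $k$ that equals $1$ at state $1$ and vanishes on the rest of $S\setminus R$. Adding a small positive multiple of it to $\varphi$ shows that $R\cup\{1\}\in\mathcal G$. Hence at least half of the members of $\mathcal G$ contain state $1$.

(b) Take $\mathcal R=\mathcal G$. Each $R\in\mathcal G$ is the recurrent class of an optimal policy. Since $\kappa(D_n)\ge\Phi(M,n)>1$, Lemma 4 gives $D_n\ne D_{n+1}$. By Theorem 2(a), no further recurrent classes occur. □

We now turn to multi-chain MDPs.

**Theorem 4**

*(a) $\kappa(M,0)=\sum_{j=1}^MM!/j!=\lfloor(e-1)M!\rfloor$.*

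*(b) For $0\le n\le M-2$,*
$$\kappa(M,n)\ge(n+1)\Big\lfloor\frac M{n+2}\Big\rfloor^{n+2}(M-n-2)!.$$

*(c) For $1\le n<M$ and $c=M-n$, there is an MDP with at most $c+1$ actions per state for which*
$$\kappa(D_n)\ge c!\,\Big\lfloor\frac{M-1}c\Big\rfloor^c.$$

*Proof.* (a) For $n=0$, every nonempty support is allowed in Lemma 6. Let both $\mathcal R$ and $\mathcal C$ consist of all nonempty sets. A record is then a nonempty set $R$ together with an ordering of its complement. There are $\sum_{j=1}^M\binom Mj(M-j)!$ records, which matches Theorem 1. The second equality holds because $0<\sum_{j>M}M!/j!<1$.

(b) Partition $S$ into sets $Y_0,\ldots,Y_{n+1}$, each of size at least $\lfloor M/(n+2)\rfloor$. Put $x_i=0$ on $Y_0$. On $Y_j$, $j\ge1$, let $x_i$ be the $j$th vertex of an $n$-simplex with barycenter $0$. Let $\mathcal R$ consist of the singletons in $Y_0$. Let $\mathcal C$ consist of the sets that meet each of $Y_1,\ldots,Y_{n+1}$; these sets surround $\mathbb R^n$. Provide the actions required by Lemma 7, and give every state a free action with support $S$. Lemma 6 applies.

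Choose $z_j\in Y_j$ for $0\le j\le n+1$, and put $R=\{z_0\}$. List the $M-n-2$ unchosen states in any order, followed by one of $z_1,\ldots,z_{n+1}$. This gives a record, and different choices give different records. Lemma 7 yields the bound.

(c) Here we use Lemma 5 directly. Make state $M$ absorbing, with one free action. Partition the other states into sets $C_1,\ldots,C_c$, each of size at least $\lfloor(M-1)/c\rfloor$.

Since $\sum_t(|C_t|-1)=n-1$, we can assign $|C_t|-1$ of the first $n-1$ coordinates to $C_t$, disjointly. Let the vectors $x_i$, $i\in C_t$, be the vertices of a simplex with barycenter $0$ that spans the corresponding subspace. Then $C_t$ surrounds this subspace, and $x_i(n)=0$ for all $i<M$. Put
$$\beta_l=l\varepsilon\quad(l<n),\qquad\beta_n=\tfrac12,$$
$$f_l(M)=0,\qquad f_l(i)=x_i(l)-\frac\varepsilon{1-\beta_l}\quad(i<M).$$

For small $\varepsilon>0$, property (∗) lets us give each state $i\in C_t$ the following actions.

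- For each $t'\in\{1,\ldots,c\}$, there is a penalized action with $s=\varepsilon$ and support $C_t\cup C_{t'}$, under which the mean of $x_j(l)$ is $\beta_lx_i(l)$. It satisfies
$$p_af_l(i)=\beta_lx_i(l)-\frac\varepsilon{1-\beta_l}=\beta_lf_l(i)-\varepsilon.$$

- There is one free action, which moves to $M$ with probability $1/2$. Otherwise it follows a distribution on $S\setminus\{M\}$ under which the mean of $x_j(l)$ is
$$2\beta_lx_i(l)+\varepsilon\,\frac{1-2\beta_l}{1-\beta_l}.$$
This quantity is $O(\varepsilon)$ for $l<n$ and zero for $l=n$, as (∗) requires. The action satisfies
$$p_af_l(i)=\beta_lx_i(l)-\frac{\varepsilon\beta_l}{1-\beta_l}=\beta_lf_l(i).$$

Equation (7) also holds at state $M$, so Lemma 5 applies.

Let $(i_1,\ldots,i_c)$ be a sequence containing one state from each part, and write $C(i)$ for the part containing $i$. Use the free action at $i_1$. At $i_t$, $t\ge2$, use the penalized action with support $C(i_t)\cup C(i_{t-1})$. At every other state $i<M$, use the penalized action with support $C(i)$. All states can reach $M$, so this policy is in $D_n$.

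Let $d$ and $d'$ come from sequences that first differ at position $t$. Let $U$ be the union of the parts containing none of $i_1,\ldots,i_{t-1}$. If we use $d'$ at $i_t$ and $d$ elsewhere, then $U$ is closed and all actions on it are penalized. Hence no product subset of $D_n$ contains both $d$ and $d'$. There are $c!\prod_t|C_t|$ sequences, which proves (c). □

**Corollary 1** *Let $0\le n<M$ and $m=\min\{n,M-n\}$. Then*
$$\frac1{4e(m+2)(2e)^m}\cdot\frac{M!}{n!}\le\kappa(M,n)<(e-1)\frac{M!}{n!}.$$

*Proof.* The upper bound is Theorem 1, and the case $M=1$ is trivial. Put $c=M-n$.

If $c\le n$, use Theorem 4(c) with $\lfloor(M-1)/c\rfloor\ge M/(2c)$ and $c!\ge(c/e)^c$. This gives
$$\kappa(M,n)\ge\Big(\frac M{2e}\Big)^c\ge(2e)^{-c}\frac{M!}{n!}.$$

If $c>n$ and $M\ge2$, then $c\ge2$ and Theorem 4(b) applies. Use $\lfloor M/(n+2)\rfloor\ge M/(2n+4)$, together with $M^{n+2}(M-n-2)!\ge M!$ and $(n+2)^{n+2}\le e^{n+1}(n+2)!$. We obtain
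$$\kappa(M,n)\ge\frac{(n+1)M!}{2^{n+2}e^{n+1}(n+2)!},$$
which is the stated bound with $m=n$. □

## 6 Linear Descriptions

We next allow conditions that couple different states. Let $N=\sum_i|A_i|$. Identify a policy $d$ with the vector in $\{0,1\}^N$ that has ones at the pairs $(i,d(i))$, and let $Q_n$ be the convex hull of $D_n$. A linear description of $Q_n$ allows one to select an $n$th-bias optimal policy by any secondary linear criterion, such as the number of changes from a policy already in use.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system, possibly with equations and auxiliary variables, whose solution set projects onto $Q$. We use three standard facts (see [5]).

- Passing to a face or to a linear image does not increase $\operatorname{xc}$.
- The convex hull of nonempty polytopes $Q^1,\ldots,Q^T$ has extension complexity at most $\sum_t(\operatorname{xc}(Q^t)+1)$. This is due to Balas.
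- The convex hull of the spanning arborescences with a given root, in a directed graph with $v$ nodes and $a$ arcs, has extension complexity $O(va)$.

**Theorem 5**

*(a) For every MDP and $0\le n<M$, $\operatorname{xc}(Q_n)=O(NM^2\Phi(M,n))$.*

*(b) For each fixed $n\ge0$ and infinitely many $M$, there is a uni-chain MDP with at most two actions per state and $\operatorname{xc}(Q_n)\ge2^{\Omega(M/\log M)}$.*

*(c) Fix integers $\alpha\ge1$, $b\ge2$ and $c\ge b(2\alpha+1)+1$. For all large $M$, there is a uni-chain MDP with $O(M^{2\alpha})$ actions per state and*
$$\operatorname{xc}(Q_{M-c})=\Omega\big((M^\alpha/\log M)^b\big).$$
*The constants in (c) may depend on $\alpha$, $b$ and $c$.*

*Proof.* (a) If $D_n=D_\infty$, then $Q_n$ is a product of simplices by Lemma 4, and $N$ inequalities suffice. Otherwise, by Theorem 2(a), at most $\Phi(M,n)$ sets $R$ occur as the set of all recurrent states of a policy in $D_n$.

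For each such $R$, let $D(R)$ consist of the policies in $F_{n+1}$ that satisfy condition (i) in the proof of Theorem 1 and under which every state can reach $R$. By Lemma 2, the union of these sets is $D_n$.

Contract $R$ to a root. For $i\notin R$, $a\in F_{n+1}(i)$ and each $j\ne i$ in the support of $a$, draw an arc from $i$ to $j$ labeled $a$. A choice of actions outside $R$ lets every state reach $R$ if and only if these actions are the labels of an arborescence directed toward the root. Hence $\operatorname{conv}D(R)$ is a product of simplices and a linear image of an arborescence polytope. The graph has at most $M$ nodes and $NM$ arcs, so Balas's bound proves (a).

(b) Göös, Jain and Watson [10] constructed an infinite family of bounded-degree graphs whose independent set polytopes have extension complexity $2^{\Omega(v/\log v)}$, where $v$ is the number of vertices.

Given such a graph, take one state for each vertex and each edge, with $x_i=0$. Add a set $H$ of $n+1$ states placed at the vertices of an $n$-simplex with barycenter $0$. The actions are as follows.

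- A state of $H$ has one free action, supported on $H$ and all edge states.
- An edge $\{y,z\}$ has two free actions, with supports $H\cup\{y\}$ and $H\cup\{z\}$.
- A vertex has one free and one penalized action, both with support $H$.

All supports contain $H$, so Lemma 6 applies and the MDP is uni-chain. A policy is in $D_n$ exactly when every edge selects an endpoint that uses its free action. Thus the sets of penalized vertices that occur in $D_n$ are exactly the independent sets. Hence $Q_n$ projects onto the independent set polytope, and $M=n+1+\Theta(v)$.

(c) Put $n=M-c$ and $h=\lfloor M/(b+1)\rfloor$. Partition $S$ into blocks $Y_1,\ldots,Y_b$ of size $h$ and a remainder $H$. Give each block its own $h-2\alpha-1$ coordinates, and place in them the vectors (8) for $h$ states and $k=2\alpha$.

There remain $|H|-c+b(2\alpha+1)$ coordinates, a number between $0$ and $|H|-1$ for large $M$. Make $H$ surround this remaining subspace by placing some of its states at the vertices of a centered simplex and the others at $0$.

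Identify $Y_t$ with $\{1,\ldots,h\}$. Let $\mathcal V_t$ consist of the sets obtained from $Y_t$ by deleting $\alpha$ of the pairs $\{2j-1,2j\}$. Such a set belongs to $\mathcal G(h,2\alpha)$, since it is defined by the polynomial $\prod_j(i-2j+1)(i-2j)$ in $i$. It therefore surrounds the subspace of its block. Each $\mathcal V_t$ has
$$q=\binom{\lfloor h/2\rfloor}{\alpha}=\Theta(M^\alpha)$$
members, all of size $h-2\alpha$. The actions are as follows.

- A state of $Y_t$ has a penalized action with support $S$, and a free action with support $V\cup H$ for each $V\in\mathcal V_t$.
- For each pair $t<t'$, a separate designated state of $H$ has a free action with support $V\cup V'\cup H$ for each $V\in\mathcal V_t$ and $V'\in\mathcal V_{t'}$.
- Every other state of $H$ has one free action with support $H$.

Lemma 6 applies, and the MDP is uni-chain because all supports contain $H$.

Under any policy, the recurrent class contains $H$ and every set selected by a designated state. Thus a policy in $D_n$ uses at least $h-2\alpha$ free actions in each block. Consider the face of $Q_n$ on which equality holds for all blocks. At a vertex of this face, every member of $\mathcal V_t$ selected by a designated state equals the set $V_t$ of states of $Y_t$ that use free actions. So the designated state for $t<t'$ selects $(V_t,V_{t'})$.

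Conversely, every tuple $(V_1,\ldots,V_b)$ occurs on this face. Let the designated states select accordingly, let the states of $V_t$ use the free action with support $V_t\cup H$, and penalize the other states of the blocks. The recurrent class is then $H\cup V_1\cup\cdots\cup V_b$.

The projection of this face onto the actions of the designated states is therefore the polytope $\Pi(b,q)$ of Appendix A. Lemma 8 there gives $\operatorname{xc}(Q_n)=\Omega((q/\log q)^b)$. □

For fixed $c=M-n\ge10$, take $b=\lfloor\sqrt c\rfloor$ and $\alpha=\lfloor(c-1-b)/(2b)\rfloor$ in part (c). For large $M$, this gives MDPs with $N=M^{O(\sqrt c)}$ and
$$\operatorname{xc}(Q_n)\ge M^{c/2-O(\sqrt c)}.\tag{9}$$
Part (a) gives $\operatorname{xc}(Q_n)=O(NM^{c/2+2})$ for all MDPs. Hence the coefficient $1/2$ in this exponent cannot be lowered.

## 7 Discussions

We first relate Theorem 2 to Veinott's bound [17]. If $D_n\ne D_\infty$ and a policy in $D_n$ has $m$ recurrent classes, then the polytope (6) contains $m$ affinely independent points. This forces $n\le M-m$, which is Veinott's bound. That argument counts the disjoint classes of a single policy. Theorems 2(a) and 3(b) give the exact extremal count for the possibly overlapping classes of all optimal policies together.

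Next, the obstruction noted in [4] does not require several recurrent classes. For fixed $n$, uni-chain MDPs already need $\Theta(2^M)$ conditions of the form (4). In the uni-chain case it is enough for a condition to specify the recurrent class. In the multi-chain case it must also rule out other classes, and this raises the count to $\Theta(M!)$.

The examples of Theorem 3 have as many actions per state as product sets. The exponent $c/2$ does not depend on this feature. Balas's bound gives $\operatorname{xc}(Q_n)\le(N+1)\kappa(D_n)$, so the examples in (9) need $M^{c/2-O(\sqrt c)}$ product sets with only $M^{O(\sqrt c)}$ actions. In the same way, Theorem 5(b) gives $2^{\Omega(M/\log M)}$ product sets with two actions per state.

Finally, our lower bounds concern descriptions of the whole set $D_n$, either in the form (4) or as a polytope of 0-1 vectors. They do not apply to finding one optimal policy, to testing a given policy, or to linear programs in state-action frequencies. The examples also rely on exact ties, as any separation at a high order must.

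## 8 Conclusion

We have bounded the number of statewise conditions needed to turn the inclusions $F_{n+2}\subseteq D_n\subseteq F_{n+1}$ into an exact characterization. The worst case is determined exactly for multi-chain gain optimality and for uni-chain MDPs with $M\le2n+1$. It is determined within a factor of two for all uni-chain MDPs, and up to constants for multi-chain MDPs when $n$ or $M-n$ is fixed.

When both $n$ and $M-n$ grow, the multi-chain bounds still differ by a factor exponential in $\min\{n,M-n\}$. Removing this factor, and finding the exact uni-chain value for $M>2n+1$, remain open.

## Appendix A

**A Lower Bound Used in Theorem 5(c).**

Let $\Omega_0=\{1,\ldots,b\}\times\{1,\ldots,q\}$. A *transversal* is a subset of $\Omega_0$ with exactly one element for each value of the first coordinate. To a transversal $v$, assign the 0-1 vector that records which two-element subsets of $\Omega_0$ with different first coordinates lie in $v$. Let $\Pi(b,q)$ be the convex hull of these $q^b$ vectors.

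The proof below combines the unique disjointness matrix used in [8] with the sunflower method of Razborov (see [2]).

**Lemma 8** *For fixed $b\ge2$, $\operatorname{xc}(\Pi(b,q))=\Omega((q/\log q)^b)$.*

*Proof.* For $W\subseteq\Omega_0$, the quantity
$$(|v\cap W|-1)^2=1-|v\cap W|+2\binom{|v\cap W|}2$$
is a nonnegative affine function of the vector assigned to $v$. By Yannakakis's theorem [18], the matrix of these values, indexed by $(v,W)$, is a sum of at most $\operatorname{xc}(\Pi(b,q))+1$ nonnegative matrices of rank one. Their supports are rectangles $\mathcal A\times\mathcal B$. These rectangles cover all pairs with $v\cap W=\emptyset$ and contain no pair with $|v\cap W|=1$.

Choose $W$ uniformly at random, and give each rectangle the weight
$$\sum_{v\in\mathcal A}\Pr(W\in\mathcal B,\ v\cap W=\emptyset).$$
The weights add up to at least $q^b2^{-b}$.

Put $\lambda=\lceil2^bb\ln q\rceil$. By the Erdős-Rado theorem [7], any family of more than $b!\lambda^b$ sets of size $b$ contains a sunflower with $\lambda$ petals, that is, $\lambda$ sets that share a common core and are otherwise disjoint. Remove such sunflowers from $\mathcal A$ until at most $b!\lambda^b$ transversals remain.

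Let $v$ belong to a removed sunflower. If $v\cap W=\emptyset$, then $W$ misses the core. If also $W\in\mathcal B$, then no petal meets $W$ in exactly one element. The petals are nonempty and disjoint, so each meets $W$ in exactly one element independently, with probability at least $2^{-b}$. Thus $v$ contributes at most $(1-2^{-b})^\lambda\le q^{-b}$ to the weight.

Each rectangle therefore has weight at most $b!\lambda^b+1$, and
$$\operatorname{xc}(\Pi(b,q))+1\ge\frac{q^b2^{-b}}{b!\lambda^b+1}.\qquad\square$$
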